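\documentclass[a4paper]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\N}{\mathcal{N}}
\newcommand{\csa}{FNE$_{sa}$}
\newcommand{\caa}{FNE$_{aa}$}

\begin{document}

\title{\bf A Simpler Proof of Poly-APX-Completeness for\\ Sponsored Search with Contextual Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a sponsored search auction, the clicks an ad receives depend on the ads shown above it. Gatti, Rocco, Serafino and Ventre studied a model in which every ordered pair of ads has its own continuation probability. For users with unlimited memory, whose attention cannot be reset, they showed that maximizing the social welfare is poly-APX-complete. Their lower bound rests on the inapproximability of Longest Path, and their upper bound on derandomized color coding and three approximation steps. We give an elementary proof of both bounds. Hardness follows by joining instances of an NP-complete path problem in series. The algorithm fills the slots from the bottom up, discards partial allocations by Gaussian elimination, and makes one approximation step. Its guarantee is at least as good as the original one and, unlike the original algorithm, it yields a truthful mechanism. We also show that a different claim in the arXiv version of their paper, the tractability of slot-ad externalities with a constant window, fails for a window of one slot without reset, unless $P=NP$.
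\end{abstract}

\section{Introduction}
A sponsored search auction (SSA) assigns $N$ ads to $K$ slots with the aim of maximizing the \emph{social welfare}, i.e., the expected value of the clicks to the advertisers. Sorting would solve this problem if the ads did not affect each other. The difficulty comes from \emph{externalities}: an ad can satisfy or discourage a user, who then ignores the rest of the page.

The \emph{cascade} model \cite{KM,AFMP} describes this effect by one continuation probability per ad. Fotakis \emph{et al.} \cite{FKT} let the effect depend on both ads involved, through a \emph{contextual graph}, and confine it to a window of nearby slots. Gatti \emph{et al.} \cite{GRSV} define a family of models between these two. Among their results we take as the main one the poly-APX-completeness of \caa$(K)$-nr, the cascade model with pair-dependent continuation probabilities, together with its approximation guarantee \cite[Section 4]{GRSV}.\footnote{Throughout, we refer to the April 2016 arXiv version of \cite{GRSV}. We make no claim about the text of the journal version.}

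Both halves of that proof use substantial tools. The hardness reduction is short, but it imports the approximation hardness of directed Longest Path \cite{BHK}. The algorithm runs derandomized color coding \cite{AYZ} on the top $\lceil\log N\rceil$ slots. It builds allocations from the top down, and so it must track two quantities: the welfare collected and the attention left. Two further approximations keep the resulting Pareto sets small. One discards allocations with little attention left, and the other rounds the logarithms of the continuation probabilities. The final algorithm is not monotone, and hence admits no truthful payments.

\subsection{Our contribution}
We prove the same theorem, with a slightly better ratio, from elementary ingredients (see Table~\ref{tab:results}).

For the lower bound, we join in series digraphs in which it is NP-hard to cross from an entrance to an exit by way of a prize. A path through the chain collects at most two prizes without solving one of these instances. This gives a reduction from every problem in poly-APX directly, and no inapproximability theorem is needed. Our instances use ads of quality $0$, which the model allows.

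For the upper bound, we build allocations from the bottom up. Once its first ad is fixed, the lower part of an allocation affects the welfare through a single number. Pareto sets, thresholds and rounding thus disappear. A Vandermonde determinant keeps the ads distinct, which removes the colorings and their derandomization. The top slots are now optimized exactly, so truthfulness follows at once.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{Gatti \emph{et al.} \cite{GRSV}} & \textbf{This paper}\\ \hline
Hardness rests on & inapproximability of Longest Path & NP-completeness\\ \hline
Ads kept distinct by & derandomized color coding & a determinant\\ \hline
Approximation steps & three & one\\ \hline
Ratio & $(1-\delta)(1-\epsilon)\frac{\log N}{2\min\{N,K\}}$ & $\frac{\log N}{2\min\{N,K\}}$\\ \hline
Truthful ratio & $1/K$ & $\frac{\log N}{2\min\{N,K\}}$\\ \hline
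\end{tabular}
\caption{The two proofs for \caa$(K)$-nr. Ratios are given for $K>\lceil\log N\rceil$; for smaller $K$ our algorithm is optimal.}\label{tab:results}
\end{table}

The ingredients have the following origins. The NP-complete path problem is due to Fortune, Hopcroft and Wyllie \cite{FHW}. Creating a gap from many copies of it is the idea of Bj\"orklund, Husfeldt and Khanna \cite{BHK}, whose construction is more involved because in Longest Path every vertex counts. Encoding an optimization problem by a list of threshold questions is a standard device in completeness proofs (see, e.g., \cite{KMSV}). The restriction to the top slots comes from \cite{GRSV}, where the bottom-up recurrence also appears, for acyclic contextual graphs. The closest algorithm we know is that of Farina and Gatti \cite{FG}. They combine the bottom-up order with color coding to solve the ordinary cascade model exactly, and leave contextual graphs for future work. Our pruning rule is the method of \emph{representative families} \cite{Monien}, in the linear-algebraic form developed by Lov\'asz \cite{Lovasz}, Marx \cite{Marx} and, with weights, Fomin \emph{et al.} \cite{FLPS}. We prove everything that the main theorem needs, except for the Cook--Levin theorem and textbook linear algebra.

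Finally, Theorem~1 of \cite{GRSV} asserts that another model, \csa$(c)$, is solvable in polynomial time for every constant window $c$. Section~\ref{sec:sa} shows that this statement implies $P=NP$, which is why we offer no simpler proof of it. The remaining results of \cite{GRSV} are not considered here.

\section{Model}
We follow the notation of \cite{GRSV}. The ads are $a_i$, for $i\in\N=\{1,\dots,N\}$ with $N\ge2$, and we identify each ad with its index. The slots are $s_1,\dots,s_K$, from top to bottom. Ad $a_i$ has a \emph{quality} $q_i\in[0,1]$ and a value per click $v_i\ge0$. Slot $s_m$ has a \emph{prominence} $\Lambda_m$, where $1=\Lambda_1\ge\dots\ge\Lambda_K\ge0$. Each ordered pair of distinct ads has a \emph{continuation probability} $\gamma_{i,j}\in[0,1]$, and we put $\gamma_{i,i}=0$. All data are rational and logarithms are binary.

An \emph{allocation} $\theta=\langle\theta_1,\dots,\theta_K\rangle$ gives each slot an ad or the empty symbol $\bot$, and uses no ad twice. In \caa$(K)$-nr (forward negative ad-ad externalities, window $K$, no reset), the \emph{click through rate} of the ad $i=\theta_m$ is
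$$CTR_i(\theta)=q_i\,\Lambda_m\prod_{l=1}^{m-1}\gamma_{\theta_l,\theta_{l+1}},$$
where any factor involving $\bot$ is $0$. Ads that are not shown have rate $0$. The goal is to maximize $SW(\theta)=\sum_{i\in\N}CTR_i(\theta)v_i$. We write $\theta^*$ for an optimal allocation.

For $\alpha\in(0,1]$, a solution is \emph{$\alpha$-approximate} if its value is at least $\alpha$ times the optimum (for minimization, at most $1/\alpha$ times the optimum). The class poly-APX consists of the NP optimization problems, with nonnegative objective, for which a $1/p(|x|)$-approximate solution of each instance $x$ can be found in polynomial time, for some polynomial $p$ with integer coefficients.

\subsection{Mechanism design}\label{sec:md}
Only the values $v_i$ are private. An algorithm is \emph{maximal in range} (MIR) if it maximizes the reported welfare over a set $\Theta'$ of allocations that does not depend on the reports. Such an algorithm becomes a \emph{truthful} mechanism under VCG payments \cite{NR}: when the output is $\theta$, advertiser $i$ pays
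$$\max_{\theta'\in\Theta'}\sum_{j\ne i}CTR_j(\theta')v_j-\sum_{j\ne i}CTR_j(\theta)v_j .$$
Indeed, the utility of $i$ is then the welfare of $\theta$, computed with $i$'s true value, minus a term that $i$ cannot influence. A truthful report maximizes this quantity. Each payment takes one more run of the algorithm, with $v_i=0$.

\section{\caa$(K)$-nr is Poly--APX--Complete}
\begin{theorem}\label{thm:main}
\caa$(K)$-nr is poly-APX-complete. More precisely:
\begin{enumerate}
\item[(i)] Let $\Pi$ be in poly-APX and let $\epsilon>0$. Every instance $x$ of $\Pi$ can be mapped to an instance of \caa$(K)$-nr whose $\alpha$-approximate allocations, for any $\alpha$, can be mapped to $\frac{\alpha}{1+\epsilon}$-approximate solutions of $x$. Both maps take time polynomial in $|x|$ and $1/\epsilon$.
\item[(ii)] \caa$(K)$-nr has a deterministic polynomial-time MIR algorithm that is optimal if $K\le\lceil\log N\rceil$, and $\frac{\log N}{2\min\{N,K\}}$-approximate otherwise.
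\end{enumerate}
\end{theorem}

\subsection{Hardness}
A \emph{gadget} is a digraph with three distinct marked vertices: an \emph{entrance}, a \emph{prize} and an \emph{exit}. A \emph{traversal} is a simple path from the entrance to the exit that visits the prize. Deciding whether a traversal exists is a classical NP-complete problem. The appendix contains a short proof of the exact form we use.

\begin{proposition}[Fortune, Hopcroft and Wyllie \cite{FHW}]\label{prop:fhw}
Given a 3-CNF formula with $m$ clauses, one can build in polynomial time a gadget with $O(m)$ vertices that has a traversal iff the formula is satisfiable. Any traversal yields a satisfying assignment in polynomial time.
\end{proposition}

The \emph{chain} of disjoint gadgets $H_1,\dots,H_n$ is the following instance of \caa$(K)$-nr. For each $j<n$, add an arc from the exit of $H_j$ to the entrance of $H_{j+1}$. The ads are the vertices, and $\gamma$ is $1$ on arcs and $0$ elsewhere. Prizes have quality $1$ and all other ads have quality $0$. All values and prominences are $1$, and $K=N$.

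\begin{lemma}\label{lem:chain}
If $H_1,\dots,H_\ell$ have traversals, then $SW(\theta^*)\ge\ell$. Conversely, every allocation $\theta$ contains traversals of at least $SW(\theta)-2$ different gadgets.
\end{lemma}
\begin{proof}
For the first claim, display the $\ell$ traversals one after the other. For the second, take the longest prefix of $\theta$ that is a path. This path is simple, and $SW(\theta)$ is the number of prizes on it. It meets the gadgets in increasing order, and it crosses each of them from entrance to exit, except possibly the first and the last that it meets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Compute a $1/p$-approximate solution $y_0$ of $x$, where $p=p(|x|)$. If its value is $0$ then it is optimal, so assume otherwise. Define the \emph{gain} $g(y)$ of a solution $y$ as $\mathrm{val}(y)/\mathrm{val}(y_0)$ if $\Pi$ is a maximization problem, and as the reciprocal otherwise. Then $g(y_0)=1$, the largest gain $g^*$ is at most $p$, and $y$ is $\beta$-approximate iff $g(y)\ge\beta g^*$.

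Let $B=\lceil3/\epsilon\rceil$. For $j=1,\dots,Bp$, the existence of a solution with gain at least $j/B$ is an NP question. The Cook--Levin theorem and Proposition~\ref{prop:fhw} give a gadget $H_j$ that has a traversal iff such a solution exists, and any traversal yields one. Map $x$ to the chain of $H_1,\dots,H_{Bp}$.

By Lemma~\ref{lem:chain}, $SW(\theta^*)\ge Bg^*-1$, and so an $\alpha$-approximate allocation contains traversals of at least $\alpha Bg^*-3$ different gadgets. Decode the traversal of largest index, and let $y$ be the better of that solution and $y_0$. If there is no traversal, let $y=y_0$. The largest index is at least the number of traversals, so in both cases $g(y)\ge\alpha g^*-3/B$. Since $g(y)\ge1$, we get $\alpha g^*\le g(y)+\epsilon\le(1+\epsilon)g(y)$.
\end{proof}

\subsection{Approximation algorithm}
Let $M=\min\{N,K\}$ and $1\le k\le M$. Let $\Theta_k$ be the set of allocations that fill the top $k$ slots and leave the others empty. We view them as sequences of $k$ distinct ads. Restricting the range to $\Theta_k$ is our only approximation, and we bound its cost by the averaging argument of \cite{GRSV}.

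\begin{proposition}\label{prop:top}
Some $\theta\in\Theta_k$ has $SW(\theta)\ge SW(\theta^*)/\lceil M/k\rceil$.
\end{proposition}
\begin{proof}
Ads below an empty slot receive no clicks, so all the welfare of $\theta^*$ comes from an initial run of at most $M$ ads. Cut this run into at most $\lceil M/k\rceil$ blocks of at most $k$ consecutive ads. Keep only the block that contributes most, and move it to the top. None of its rates decreases, since the prominences do not decrease and the dropped factors are at most $1$. If the block has fewer than $k$ ads, append unused ones.
\end{proof}

It remains to optimize over $\Theta_k$. A \emph{tail} is a sequence $\tau$ of at most $k$ ads, possibly with repetitions, placed in consecutive slots ending at $s_k$. We write $\tau_1$ for its first ad and denote concatenation by juxtaposition. We attach a number and a vector to each nonempty tail.

The number is defined by
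\begin{equation}\label{eq:value}
V(i)=\Lambda_kq_iv_i,\qquad V(i\tau)=\Lambda_{k-|\tau|}\,q_iv_i+\gamma_{i,\tau_1}V(\tau).
\end{equation}
Unrolling the recurrence shows that $V=SW$ on $\Theta_k$. Since $\gamma\ge0$, it also shows the following, for every sequence $\sigma$ of $k-|\tau|$ ads.
\begin{itemize}
\item[(A)] If $\tau'$ has the same length and first ad as $\tau$, and $V(\tau')\ge V(\tau)$, then $V(\sigma\tau')\ge V(\sigma\tau)$.
\end{itemize}

For the vector, let $X(\tau)$ be the $k\times|\tau|$ matrix with a column $(1,i,\dots,i^{k-1})^{T}$ for each entry $i$ of $\tau$, in order. Let $\mu(\tau)$ be the vector of its $|\tau|\times|\tau|$ minors, which has $\binom{k}{|\tau|}\le2^k$ coordinates. Vandermonde's formula and the Laplace expansion along the last $|\tau|$ columns give the following.
\begin{itemize}
\item[(B)] We have $\sigma\tau\in\Theta_k$ iff $\det X(\sigma\tau)\ne0$. For fixed $\sigma$, this determinant is a linear function of $\mu(\tau)$.
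\end{itemize}

Algorithm~\ref{alg:main} extends tails upwards, one slot at a time. For each first ad, it keeps a greedy basis of the candidates. The span of the empty set is $\{0\}$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE $L_0=\{\text{the empty tail}\}$
\FOR{$r=1$ to $k$}
  \FOR{all $i\in\N$}
    \STATE $L_{r,i}=\emptyset$
    \FOR{all $\tau\in\{i\rho:\rho\in L_{r-1}\}$, in nonincreasing order of $V(\tau)$}
      \STATE add $\tau$ to $L_{r,i}$ if $\mu(\tau)\notin\mathrm{span}\{\mu(\tau'):\tau'\in L_{r,i}\}$
    \ENDFOR
  \ENDFOR
  \STATE $L_r=\bigcup_{i\in\N}L_{r,i}$
\ENDFOR
\RETURN a tail in $L_k$ that maximizes $V$
\end{algorithmic}
\caption{}\label{alg:main}
\end{algorithm}

\begin{proposition}\label{prop:exact}
Algorithm~\ref{alg:main} maximizes $SW$ over $\Theta_k$. Its running time is $2^{O(k)}$ times a polynomial in the input size.
\end{proposition}
\begin{proof}
Every tail in $L_k$ has a nonzero determinant, so $L_k\subseteq\Theta_k$. It therefore suffices to show, by induction on $r$, that some best allocation of $\Theta_k$ ends with a tail in $L_r$. This is trivial for $r=0$.

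Let $\sigma i\rho$ be a best allocation with $\rho\in L_{r-1}$, and put $\tau=i\rho$. Just after $\tau$ is examined, $\mu(\tau)$ is a linear combination of the vectors $\mu(\tau')$ of the tails $\tau'$ then in $L_{r,i}$. All these tails start with $i$ and have $V(\tau')\ge V(\tau)$. Since $\det X(\sigma\tau)\ne0$, by (B) one of them has $\det X(\sigma\tau')\ne0$, that is, $\sigma\tau'\in\Theta_k$. By (A), $\sigma\tau'$ is also a best allocation.

As for the time, the vectors of $L_{r,i}$ are independent, so $|L_{r,i}|\le2^k$. Hence at most $kN^22^k$ tails are examined. Each requires one use of (\ref{eq:value}), at most $2^k$ determinants of order at most $k$, and one span test in dimension at most $2^k$ on integers of $O(k^2\log N)$ bits. Gaussian elimination performs the last two tasks in time polynomial in $2^k$ and $\log N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
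Run Algorithm~\ref{alg:main} with $k=\min\{\lceil\log N\rceil,K\}$. Since $2^k\le2N$, it takes polynomial time, and it is MIR with range $\Theta_k$. By Proposition~\ref{prop:top} it is $1/\lceil M/k\rceil$-approximate. If $K\le\lceil\log N\rceil$, then $k=M$ and the ratio is $1$. Otherwise $\lceil M/k\rceil\le2M/k\le2M/\log N$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The payments of Section~\ref{sec:md} turn the algorithm into a truthful polynomial-time mechanism with the same ratio.

We chose determinants to make the proof self-contained, and have not optimized the running time. One can instead keep the colorings of \cite{GRSV} and store, for each set of colors and each first ad, one colorful tail of largest $V$. By (A) this is also exact, and it replaces each Pareto set of \cite{GRSV} by a single entry.

\subsubsection*{Tightness of the ratio}
The chain also gives explicit lower bounds, which parallel those of \cite{BHK} for long directed cycles. We use the Exponential Time Hypothesis (ETH) in the following equivalent form \cite{IPZ}: for some $\delta>0$, 3-SAT with $m$ clauses cannot be decided in time $O(2^{\delta m})$.

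\begin{corollary}\label{cor:tight}
Suppose that a polynomial-time algorithm is $R(N)/N$-approximate on the instances of \caa$(K)$-nr with $K=N$. If $R(N)=N^\epsilon$ for a constant $\epsilon>0$, then $P=NP$. If $R(N)/\log N\to\infty$, then ETH fails.
\end{corollary}
\begin{proof}
Given a formula with $m$ clauses, chain $n$ copies of its gadget, which has $h=O(m)$ vertices. Thus $N=nh$. By Lemma~\ref{lem:chain}, the algorithm obtains welfare at most $2$ if the formula is unsatisfiable, and at least $R(N)/h$ otherwise. So it decides satisfiability whenever $R(N)>2h$. In the first case take $n=(3h)^{\lceil1/\epsilon\rceil}$. In the second take $n=2^{\lceil\eta m\rceil}$, for an arbitrarily small constant $\eta>0$. Then $R(N)>2h$ for all large $m$, and the running time is $2^{O(\eta m)}m^{O(1)}$.
\end{proof}

\section{\csa$(1)$-nr is NP-hard}\label{sec:sa}
With slot-ad externalities, a number $\gamma_{m,j}\in[0,1]$ is given for each slot $s_m$ and ad $a_j$. In the version without reset, $\gamma_{m,\bot}=0$. For a window of one slot, ad $a_i$ has rate $q_i$ in $s_1$, and rate $q_i\gamma_{m-1,\theta_{m-1}}$ in $s_m$ for $m>1$. This is \csa$(1)$-nr, the case for which the proof of \cite[Theorem~1]{GRSV} is written out.

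That proof converts a solution of a linear program into a distribution over allocations. The program, however, bounds only the \emph{expected} number of times that an ad is shown. The conversion avoids repeated ads by renormalizing probabilities, and this need not preserve the welfare. Unless $P=NP$, the gap cannot be repaired.

\begin{theorem}\label{thm:sa}
\csa$(1)$-nr is NP-hard, even if all $v_i=1$ and all $q_i,\gamma_{m,j}\in\{0,1\}$.
\end{theorem}
\begin{proof}
We reduce from Exact Cover by 3-Sets \cite{GJ}: given a family of triples on $3n$ elements, decide whether it contains $n$ disjoint triples. Create one ad per element and $n+1$ \emph{closers}. These $4n+1$ ads have quality $1$ and are called \emph{valuable}. Create also $n$ \emph{openers} of quality $0$. After $s_1$, create a block of five consecutive slots for each triple. In the block of $\{a,b,c\}$, set $\gamma=1$ for every opener in the first slot, for $a$ in the second, for $b$ in the third and for $c$ in the fourth. All other $\gamma_{m,j}$ are $0$. We claim that welfare $4n+1$ is attainable iff an exact cover exists.

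Given a cover, put a closer in $s_1$. Fill the block of each chosen triple $\{a,b,c\}$ with an opener, $a$, $b$, $c$ and a closer, in this order. Every valuable ad then has rate $1$.

Conversely, welfare $4n+1$ requires every valuable ad to have rate $1$. Then no valuable ad is in the first slot of a block. Moving upwards from a valuable ad in a block, we meet the prescribed elements and finally an opener in the first slot. So at most $n$ blocks contain valuable ads, and each contains at most four. At least $4n$ valuable ads lie below $s_1$, so exactly $n$ blocks contain four. Each of these blocks displays its own triple. No ad appears twice, so the $n$ triples are disjoint.
\end{proof}

\noindent The theorem also holds if we require $N\ge K$, since extra ads with quality $0$ and all $\gamma_{m,j}=0$ behave like empty slots.

\section{Conclusions}
The poly-APX-completeness of \caa$(K)$-nr comes down to two observations. A path through a chain of gadgets can take an unearned prize only at its two ends. A tail with a given first ad affects the welfare only through one number. The resulting mechanism is truthful and, under ETH, its ratio for $K=N$ is within a constant factor of the best achievable in polynomial time, in the sense of Corollary~\ref{cor:tight}.

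For slot-ad externalities, Theorem~\ref{thm:sa} reopens the question of what can be computed efficiently. We leave open the best approximation ratio for \csa$(c)$ with constant $c$, with or without truthfulness.

\appendix
\section{Finding a Traversal is NP-hard}
For completeness, we prove Proposition~\ref{prop:fhw} with a compact version of the switch construction of \cite{FHW}.

\begin{proof}[Proof of Proposition~\ref{prop:fhw}]
Number the occurrences of literals $1,\dots,d$. Build an acyclic digraph $D$ from a source $o$ to a sink $\pi$ by joining the following stages in series. Each variable of the formula has a stage with two parallel routes, one per truth value. A route passes through a vertex $z_j^0$ for every occurrence $j$ that its truth value falsifies. Each clause has a stage with one route for each of its occurrences $j$, passing through a vertex $z_j^1$. Call an $o$--$\pi$ path \emph{good} if, for every $j$, it misses $z_j^0$ or $z_j^1$. A good path is precisely a choice of an assignment and of a true literal in each clause.

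Now split each $z_j^e$, for $e\in\{0,1\}$, into an arc $z_j^e\to\bar z_j^e$. The old incoming arc enters $z_j^e$ and the old outgoing arc leaves $\bar z_j^e$. Add vertices $f_0,\dots,f_d$, $b_0,\dots,b_d$ and $u_j^e$. Add the arcs $f_d\to o$ and $\pi\to b_d$ and, for all $j$ and $e$, the two paths
\begin{equation}\label{eq:switch}
f_{j-1}\to u_j^e\to z_j^e\to f_j,\qquad b_j\to\bar z_j^e\to u_j^{1-e}\to b_{j-1}.
\end{equation}
The entrance is $f_0$, the prize is $\pi$ and the exit is $b_0$. There are $O(d)=O(m)$ vertices.

Given a good path, choose for each $j$ an $e$ such that the path misses $z_j^e$. The corresponding paths (\ref{eq:switch}) extend it to a traversal.

Conversely, take a traversal, and call its vertices \emph{early} if they precede $\pi$ and \emph{late} if they follow $\pi$. Suppose that $f_{j-1}$ is early and $b_{j-1}$ is late, as is the case for $j=1$. The successor of $f_{j-1}$ is some $u_j^e$, so the predecessor of $b_{j-1}$ is $u_j^{1-e}$. No step of the traversal goes from an early vertex to a late one. This forces four further steps:
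\begin{itemize}
\item the successor of $u_j^e$ is not $b_{j-1}$, so it is $z_j^e$, which is early;
\item the predecessor of $u_j^{1-e}$ is not $f_{j-1}$, so it is $\bar z_j^e$, which is late;
\item the successor of $z_j^e$ is not $\bar z_j^e$, so it is $f_j$, which is early;
\item the predecessor of $\bar z_j^e$ is not $z_j^e$, so it is $b_j$, which is late.
\end{itemize}
By induction, for every $j$ there is an $e$ such that the traversal contains both paths (\ref{eq:switch}), the first before $o$ and the second after $\pi$. These paths use all the vertices $f_j$, $b_j$, $u_j^0$ and $u_j^1$. The part of the traversal from $o$ to $\pi$ therefore stays within the split copy of $D$ and misses $z_j^e$ for each such pair $j,e$. It is a good path, and so it gives a satisfying assignment.
\end{proof}

\end{document}
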